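\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\xh{\widehat{x}}
\def\En{\mathcal{E}}
\def\Rate{\mathcal{R}}

\title{Sharp Rates of Unified Momentum with Exact Subgradients\\ on the Line and in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unified momentum method of Yang, Lin and Li has a free parameter $s$ that takes it from the heavy-ball method ($s=0$) through Nesterov's method ($s=1$) to the subgradient method. They proved an $O(t^{-1/2})$ rate for its averaged iterate on Lipschitz convex functions. They also remarked that a faster rate might be possible when $s\beta\ge 1/2$, where $\beta$ is the momentum constant. We determine how much faster the averaged iterate can be, for exact but adversarially chosen subgradients and constant parameters tuned to the horizon $t$. On the real line, the optimal worst-case rate is $\Theta(t^{-1/2})$ for fixed $s<1/2$, $\Theta(t^{-4/7})$ for $s=1/2$, $\Theta(t^{-3/5})$ for fixed $s>1/2$, and $\Theta(t^{-5/8})$ if $s$ is tuned as well. These rates come from bounds on the limiting error that match, up to absolute constants, for all values of the parameters. In every dimension $d\ge2$ the optimal rate is $\Theta(t^{-1/2})$, however $s$ is chosen. The planar counterexample uses a fast oscillation in one coordinate to sustain a large, slow oscillation in the other.
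\end{abstract}

\section{Introduction}
The heavy-ball (HB) method of \citet{polyak} and the accelerated gradient (NAG) method of \citet{nesterov} were designed for smooth objectives, but they are routinely run with subgradients of non-smooth ones. \citet{yll} placed them, together with the subgradient (SG) method, in a family with step size $\alpha$, momentum constant $\beta$ and a free parameter $s$. Their Theorem~1 gives the rate $O(t^{-1/2})$ for the whole family on Lipschitz convex functions. Their Theorem~2 refines the bound when $s\beta\ge1/2$, a range that includes NAG with $\beta\ge 1/2$ and excludes HB. The refined bound gives a better rate if the total variation of the observed subgradients grows sublinearly.

That condition concerns the trajectory, so it leaves open whether the worst-case rate improves, and whether the threshold $1/2$ is real. Two classical lower bounds restrict where an improvement can occur \citep{ny}. No method beats $t^{-1/2}$ under noise of fixed variance, and none does so with exact subgradients in dimension larger than $t$. Neither bound applies to exact subgradients in a fixed dimension.

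We settle this remaining case for constant parameters and the averaged iterate, which is the algorithm analyzed by \citet{yll}. With $\alpha$ and $\beta$ tuned to the horizon, the worst-case error has the following orders.
\begin{center}
\begin{tabular}{l|cccc}
 & fixed $s<1/2$ (HB) & $s=1/2$ & fixed $s>1/2$ (NAG) & $s$ tuned\\ \hline
$d=1$ & $t^{-1/2}$ & $t^{-4/7}$ & $t^{-3/5}$ & $t^{-5/8}$\\
$d\ge2$ & $t^{-1/2}$ & $t^{-1/2}$ & $t^{-1/2}$ & $t^{-1/2}$
\end{tabular}
\end{center}
Every entry is both an upper and a lower bound, with no logarithmic gap. On the line, the threshold is therefore real, and NAG beats HB and SG by a power of $t$ without any smoothing. A member of the family between NAG and SG is faster still. A second dimension removes all of these gains. These are statements about the momentum family: adaptive methods such as bisection converge linearly in fixed dimension.

Several earlier works are close to ours. For smooth strongly convex functions of unrestricted dimension, \citet{pvt} show that acceleration in the same family requires half a step of look-ahead, which is again the threshold $s\beta=1/2$. Periodic trajectories were used as counterexamples for HB on smooth functions by \citet{lrp}, \citet{gtd} and \citet{fhda}. \citet{as} prove dimension-independent lower bounds for methods with predetermined coefficients, also on smooth functions. For Lipschitz functions, \citet{zg} characterize the optimal fixed-step methods in unrestricted dimension. \citet{bccp} show that fixing the dimension removes a logarithmic factor from the last iterate of SG. To our knowledge, the exponents $4/7$, $3/5$, $5/8$ and the planar lower bound for the whole family are new. Our proofs borrow two further ideas. One is that a gradient-difference term acts as curvature-dependent damping \citep{aabr}. The other is that momentum accumulates the errors of an inexact oracle \citep{dgn}.

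Section~\ref{sec:methods} describes the methods. Section~\ref{sec:analysis} states the results and derives them from seven lemmas, which are proved in the appendix.

\section{Momentum Methods and their Worst-case Error}\label{sec:methods}
Let $f:\R^d\to\R$ be convex and $G$-Lipschitz, with a minimizer $x_*$ and minimum $f_*$. For $\alpha>0$, $\beta\in[0,1)$ and $s\ge0$, the unified momentum (UM) method is
\begin{equation}\label{eqn:um}
\text{UM:}\quad\left\{\begin{aligned}
y_{k+1}&=x_k-\alpha g_k\\
y^s_{k+1}&=x_k-s\alpha g_k\\
x_{k+1}&=y_{k+1}+\beta(y^s_{k+1}-y^s_k)
\end{aligned}\right.
\end{equation}
with $y_0^s=x_0$. Its output is $\xh_t=\sum_{k=0}^tx_k/(t+1)$. The values $s=0$, $1$ and $1/(1-\beta)$ give HB, NAG and SG.

A \emph{trajectory} is a sequence $(x_k,g_k)_{k\ge0}$ satisfying~(\ref{eqn:um}). It is a \emph{run} on $f$ if $g_k\in\partial f(x_k)$ for all $k$. Any subgradient is allowed, and the choice may differ between visits to the same point. We write
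\[
\gamma=1-\beta,\qquad \tau=s\beta,\qquad \sigma=1+\tau .
\]
The letter $C$ denotes a large absolute constant that may change from line to line. The notations $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants.

For exact subgradients, Theorem~1 of \citet{yll} states that
\begin{equation}\label{eqn:yll}
f(\xh_t)-f_*\le\frac{\beta(f(x_0)-f_*)}{\gamma(t+1)}+\frac{\gamma\|x_0-x_*\|^2}{2\alpha(t+1)}+\frac{(1+2\tau)\alpha G^2}{2\gamma}.
\end{equation}
For $\tau\ge1/2$, their Theorem~2 replaces the last term by $\tau\alpha GV_t/(\gamma(t+1))$, where $V_t=\sum_{k=0}^t\|g_k-g_{k-1}\|$ and $g_{-1}=0$. We study
\[
\Rate_d(t;s)=\inf_{\alpha,\beta}\ \sup\,\big(f(\xh_t)-f_*\big),\qquad \Rate_d(t)=\inf_{s\ge0}\Rate_d(t;s).
\]
The supremum is over all $f$ as above and all runs with $\|x_0-x_*\|\le R$.

\subsection{A Look-ahead View of the Unified Method}
We use the standard look-ahead form of a momentum method \citep{lrp}:
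\begin{equation}\label{eqn:wv}
v_{k+1}=\beta v_k-\alpha g_k,\qquad w_{k+1}=w_k+v_{k+1},\qquad x_k=w_k+\tau v_k .
\end{equation}
It starts at rest, with $v_0=0$ and $w_0=x_0$. This is the same method as~(\ref{eqn:um}), because both give
\[
x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha g_k-\alpha\tau(g_k-g_{k-1}),\qquad x_{-1}=x_0,\quad g_{-1}=0 .
\]
Let $S_n=\sum_{i=0}^{n-1}\beta^i$ and $H_n=S_n+\tau\beta^{n-1}$. For an arbitrary initial velocity $v_0$, (\ref{eqn:wv}) gives
\begin{equation}\label{eqn:H}
x_k=x_0+(\beta-\tau\gamma)S_kv_0-\alpha\sum_{i<k}H_{k-i}\,g_i .
\end{equation}

\section{Sharp Convergence Analysis on the Line and in the Plane}\label{sec:analysis}
\subsection{Main results}
\subsubsection{The Line}
On the line the limiting error is governed by
\[
\Phi=\begin{cases}
\big(\tfrac12-\tau+\gamma^{1/3}\big)/\gamma, & \tau\le1/2,\\[1mm]
\tau+\big[\gamma\big(\tau-\tfrac12+\gamma^{1/3}\big)\big]^{-1/2}, & \tau>1/2 .
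\end{cases}
\]
Note that $\sigma\lesssim\Phi\lesssim\sigma+1/\gamma$.

\begin{thm}\label{thm:upper}(Upper bound on the line)
Suppose $d=1$. For all $\alpha,\beta,s$, every run and every $t$ with $t+1\ge1/\gamma$,
\[
f(\xh_t)-f_*\le\frac{2(f(x_0)-f_*)}{\gamma(t+1)}+\frac{\gamma|x_0-x_*|^2}{2\alpha(t+1)}+C\alpha G^2\Phi .
\]
\end{thm}
\noindent{\bf Remark:} For NAG, the factor $1/\gamma$ in the last term of~(\ref{eqn:yll}) becomes $1/\sqrt\gamma$. Nothing is assumed about $V_t$. In fact, for every choice of parameters there is a run on which $V_t$ grows linearly (Lemma~\ref{lem:chatter}). The theorem also holds in any dimension if $f$ is separable in some orthonormal basis. The coordinates then evolve independently, and the squares of their Lipschitz constants sum to at most $G^2$.

\begin{thm}\label{thm:line}(Lower bound on the line)
For all $\alpha,\beta,s$ there are a piecewise linear, convex, $G$-Lipschitz function on $\R$ and a run on it with $|x_0-x_*|\le C\alpha G\sigma/\gamma$ such that
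\[
f(\xh_t)-f_*\ge\alpha G^2\Phi/C\qquad\text{for all }t\ge C/\gamma .
\]
\end{thm}
\noindent{\bf Remark:} The worst limiting error on the line thus has exact order $\alpha G^2\Phi$. The transition at $\tau=1/2$ takes place in a window of width $\gamma^{1/3}$. Both HB and SG have $\Phi\asymp1/\gamma$. For $\beta\ge1/2$, the smallest order is $\gamma^{-1/3}$, and it is reached at $s\asymp\gamma^{-1/3}$.

\subsubsection{The Plane}
\begin{thm}\label{thm:plane}(Lower bound in the plane)
For all $\alpha,\beta,s$ there are a piecewise linear, convex, $G$-Lipschitz function on $\R^2$ and a run on it with $\|x_0-x_*\|\le C\alpha G\sigma/\gamma$ such that
\[
f(\xh_t)-f_*\ge\frac{\alpha G^2}{C}\Big(\sigma+\frac1\gamma\Big)\qquad\text{for all }t\ge C/\gamma .
\]
\end{thm}
\noindent{\bf Remark:} No value of $s$ removes the factor $1/\gamma$ in the plane. For bounded $\tau$, the last term of~(\ref{eqn:yll}) has the right order already when $d=2$.

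\subsubsection{Optimal Tuning}
\begin{thm}\label{thm:rates}(Optimal rates)
Let $t\ge5$. Up to factors depending only on $s$,
\[
\Rate_1(t;s)\ \text{ is of order }\ GR\cdot\begin{cases}t^{-1/2},&s<1/2,\\ t^{-4/7},&s=1/2,\\ t^{-3/5},&s>1/2.\end{cases}
\]
Moreover $\Rate_1(t)\asymp GR\,t^{-5/8}$. For all $d\ge2$ and $s\ge0$, $\Rate_d(t;s)\asymp\Rate_d(t)\asymp GR\,t^{-1/2}$.
\end{thm}
\noindent{\bf Remark:} NAG attains its rate on the line with $\gamma=t^{-2/5}$ and $\alpha=Rt^{-4/5}/G$. The rate $t^{-5/8}$ is attained with $\gamma=t^{-3/8}$, $\alpha=Rt^{-3/4}/G$ and $s\beta=t^{1/8}$.

\subsection{Analysis}
We measure positions in units of $\alpha G$ and function values in units of $\alpha G^2$, so that $\alpha=G=1$. Dividing all $x_k$ and $g_k$ by $L$ turns a run on $f$ into a run on $L^{-2}f(L\,\cdot)$. Thus an $L$-Lipschitz example can be \emph{rescaled} to a $1$-Lipschitz one, with distances divided by $L$ and errors divided by $L^2$.

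We call a number $E$ \emph{attainable} in $\R^d$ if some piecewise linear, convex, $1$-Lipschitz function on $\R^d$ has a run with $\|x_0-x_*\|\lesssim\sigma/\gamma$ and $f(\xh_t)-f_*\gtrsim E$ for all $t\ge C/\gamma$. ``Small'' means smaller than a suitable absolute constant.

\subsubsection{Proof of Theorem~\ref{thm:upper}}
Let $x_*=f_*=0$ and $T=t+1$. Following \citet{gfj} and \citet{yll}, put $z_k=w_k+\beta v_k/\gamma$, so that $z_{k+1}=z_k-g_k/\gamma$. Then
\begin{equation}\label{eqn:step}
f(x_k)\le g_kx_k=\frac\gamma2(z_k^2-z_{k+1}^2)+\frac{g_k^2}{2\gamma}+\Big(\tau-\frac\beta\gamma\Big)g_kv_k .
\end{equation}
If $\beta<1/2$, then $|v_k|\le1/\gamma\le2$ and the last two terms are $O(\sigma)=O(\Phi)$. Summing and using convexity proves the theorem in this case.

Now let $\beta\ge1/2$. Substitute $2\beta g_kv_k=g_k^2+\beta^2v_k^2-v_{k+1}^2$ in~(\ref{eqn:step}). Since
\[
0\le\sum_{k<T}(v_{k+1}^2-\beta^2v_k^2)\le2Q,\qquad\text{where}\quad Q=\frac{v_T^2}2+\gamma\sum_{k<T}v_k^2,
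\]
we obtain
\begin{equation}\label{eqn:regret}
\sum_{k<T}f(x_k)\le\frac{\gamma x_0^2}2+\frac{sT}2+\frac Q\gamma .
\end{equation}
To bound $Q$ we use an energy evaluated about half a step behind $w_k$:
\[
\mu_k=w_k-\frac{\beta v_k}{1+\beta},\qquad \En_k=f(\mu_k)+\frac{v_k^2}{1+\beta}.
\]
Call $k$ a \emph{turning time} if $k=0$ or if exactly one of $v_k,v_{k+1}$ is positive. A \emph{swing} is the interval from a turning time $a$ to the next one $b$, with $b=\infty$ if there is none.

\begin{lemma}\label{lem:swing}
Let $\beta\ge1/2$ and let $[a,b]$ be a swing.
\begin{enumerate}
\item[(a)] For all integers $n$ with $a<n\le b$, $\ \En_n+\frac\gamma2\sum_{k=a}^{n-1}v_k^2\le\En_a+C\Phi$.
\item[(b)] If $b<\infty$, then either $\En_b+\frac\gamma2\sum_{k=a}^{b-1}v_k^2\le\En_a$, or $\En_k\le C\Phi$ throughout $[a,b]$.
\end{enumerate}
\end{lemma}

Let $a_0$ be the start of the first finite swing that violates the first alternative in (b), with $a_0=\infty$ if there is none. Recall that $\En_0=f(x_0)$.

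If $T\le a_0$, we sum the first alternative over the completed swings and apply (a) to the last swing. This gives $Q\le2f(x_0)+C\Phi$.

If $T>a_0$, the same summation gives $\gamma\sum_{k<a_0}v_k^2\le2f(x_0)$. By (b) and induction, $\En_k\le C\Phi$ at every turning time from $a_0$ on. By (a), $v_k^2\lesssim\Phi$ for every $k\ge a_0$.

In both cases $Q\le2f(x_0)+C\Phi(1+\gamma T)$. Insert this in~(\ref{eqn:regret}) and divide by $T$. The theorem follows from convexity, $\gamma T\ge1$ and $s\le2\tau\lesssim\Phi$. \qed

\subsubsection{Proof of Theorem~\ref{thm:line}}
We need three examples. The first alternates between two points. The other two are slow oscillations that receive one large subgradient as they turn around.

\begin{lemma}\label{lem:chatter}
For all $\beta$ and $s$, some piecewise linear, convex, $1$-Lipschitz function on $\R$ has a run with $x_0=x_*$ such that $f(\xh_t)-f_*\gtrsim\sigma$ and $V_t\gtrsim t$ for all $t\ge5$.
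\end{lemma}
\begin{lemma}\label{lem:short}
If $\gamma$ is small and $\tau\le0.501$, then $\Phi$ is attainable in $\R$.
\end{lemma}
\begin{lemma}\label{lem:long}
If $\gamma\sigma$ is small, then $(\gamma\sigma)^{-1/2}$ is attainable in $\R$.
\end{lemma}

If $\gamma\sigma$ is not small, then $\Phi\lesssim\sigma$ and Lemma~\ref{lem:chatter} suffices. Otherwise Lemma~\ref{lem:short} covers $\tau\le0.501$. For $\tau>0.501$ we have $\Phi\asymp\sigma+(\gamma\sigma)^{-1/2}$, and we use whichever of Lemmas~\ref{lem:chatter} and~\ref{lem:long} gives the larger error. \qed

\subsubsection{Proof of Theorem~\ref{thm:plane}}
By Lemma~\ref{lem:chatter} we may assume that $\gamma\sigma$ is small, and we must show that $1/\gamma$ is attainable in $\R^2$. Let $m$ be the largest multiple of $4$ with $\gamma m^2\le\sigma$. Then $m/\sigma\asymp(\gamma\sigma)^{-1/2}$ is large and $m\le1/\gamma$.

The first coordinate will be a slow oscillation. Its descent fits one convex function and its ascent fits another. We describe these two functions by their conjugates.

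\begin{lemma}\label{lem:slow}
There are a scalar trajectory $(y_k,g_k)$ of period $24m$ and two $m^2$-strongly convex functions $\Psi_D,\Psi_A$ with domain $[-2,1]$ such that:
\begin{enumerate}
\item[(a)] $y_k\in\partial\Psi_D(g_k)$ for $4m\le k\le11.5m+1$, and $y_k\in\partial\Psi_A(g_k)$ for $11.5m\le k\le28m$;
\item[(b)] $\Delta=\Psi_D-\Psi_A$ is $C_1\sigma m$-Lipschitz for an absolute constant $C_1\ge1$;
\item[(c)] on the first range in (a), $g_k$ equals $(7m-k-\xi_0)/(2m)$ clipped to $[-2,1]$, where $\xi_0=O(\sigma)$;
\item[(d)] $|y_k|\lesssim m^2$, and for $j=17.5m$ and all $t\ge Cm$ the average $\widehat y_t$ satisfies $g_j(\widehat y_t-y_j)\ge m^2/5$.
\end{enumerate}
\end{lemma}

The second coordinate stores one of three colors in the amplitude of a fast oscillation.

\begin{lemma}\label{lem:fast}
Let $\beta\ge1/2$. Let $\ell_0=0,\ell_1,\ell_2,\ldots\in\{0,1,2\}$ satisfy $|\ell_{n+1}-\ell_n|\le1$. Define colors by $\chi_{2n}=\ell_n$ and
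\[
\chi_{2n-1}=\ell_n\quad\text{if }\tau<1,\qquad \chi_{2n-1}=\max\{\ell_{n-1},\ell_n\}\quad\text{if }\tau\ge1 .
\]
There are a scalar trajectory $(z_k,h_k)$ with $|z_k|\le4\sigma$ and $|h_k|\le8$, and affine functions $Z_k$ of slope $h_k$ taken from a finite set, such that
\[
Z_j(z_j)-Z_i(z_j)\ge\frac\sigma8\,\mathbf 1[\chi_i\ne\chi_j]\qquad\text{for all }i,j .
\]
Moreover $h_{2n}=0$ whenever $\ell_n=\ell_{n+1}=0$.
\end{lemma}

\emph{Choosing the colors.} Let $K=52C_1$. Cut the integer interval $(4m,11.5m]$ into an odd number of consecutive blocks. We require each block to be a union of pairs $\{2n-1,2n\}$, and $g_k$ to fall by between $K\sigma/m$ and $2K\sigma/m$ on each block. This is possible by Lemma~\ref{lem:slow}(c), since $m/\sigma$ is large. Set $\ell_n=1,2,1,\ldots,2,1$ on the successive blocks and $\ell_n=0$ on the rest of the period, and extend periodically.

When $\tau\ge1$, a decrease in color comes one step after the decrease in $\ell_n$. We therefore redefine the blocks as the maximal intervals of constant nonzero color. They lie in $(4m,11.5m+1]$, and $g_k$ falls by between $K\sigma/(2m)$ and $3K\sigma/m$ on each. Below, indices of the first coordinate are read modulo $24m$.

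\emph{Affine pieces for the first coordinate.} For each block $I$, let $g_I$ be the first value of $g_k$ on $I$. Define $Y_k(y)=g_ky-\psi_k$, where
\[
\psi_k=\Psi_D(g_k)-\Delta(g_I)\quad\text{if }k\in I,\qquad \psi_k=\Psi_A(g_k)\quad\text{if }\chi_k=0 .
\]
We claim that, for an absolute constant $C_2$,
\begin{equation}\label{eqn:margin}
M_{ij}:=Y_j(y_j)-Y_i(y_j)=\psi_i-\psi_j-y_j(g_i-g_j)\ge-C_2\sigma^2\,\mathbf 1[\chi_i\ne\chi_j].
\end{equation}
Let $u=|g_i-g_j|$. If $i$ and $j$ both have color $0$, or lie in the same block, then $M_{ij}\ge0$ by Lemma~\ref{lem:slow}(a).

If they lie in different blocks $I,J$ of the same color, a whole block separates them. Hence $u\ge K\sigma/(2m)$ and $|g_I-g_J|\le u+6K\sigma/m\le13u$. Strong convexity and Lemma~\ref{lem:slow}(b) give
\[
M_{ij}\ge m^2u^2/2-13C_1\sigma mu\ge0 .
\]

Finally, $|\psi_k-\Psi_A(g_k)|\le3KC_1\sigma^2$ for every $k$. So for arbitrary $i,j$, Lemma~\ref{lem:slow}(a,b) gives
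\[
M_{ij}\ge m^2u^2/2-C_1\sigma mu-6KC_1\sigma^2\ge-(C_1^2/2+6KC_1)\sigma^2 .
\]
This proves~(\ref{eqn:margin}).

\emph{The function.} Let $L^2=8C_2\sigma$ and
\[
f(y,z)=\max_i\big\{Y_i(y)+L^2Z_i(z/L)\big\}.
\]
This is a maximum of finitely many affine functions, and it is $O(\sqrt\sigma)$-Lipschitz. By~(\ref{eqn:margin}) and Lemma~\ref{lem:fast}, the $k$-th piece attains the maximum at $x_k=(y_k,Lz_k)$. Thus $(g_k,Lh_k)\in\partial f(x_k)$, and we have a run.

Replace $f$ by $\max\{f,\min_kf(x_k)\}$. This preserves the run and makes one of its points a minimizer, so $\|x_0-x_*\|\lesssim m^2+L\sigma\lesssim\sigma/\gamma$. At $j=17.5m$ we have $h_j=0$. Hence, for $t\ge Cm$,
\[
f(\xh_t)-f_*\ge f(\xh_t)-f(x_j)\ge g_j(\widehat y_t-y_j)\ge m^2/5 .
\]
After rescaling, the error is $\gtrsim m^2/\sigma\asymp1/\gamma$. \qed

\subsubsection{Proof of Theorem~\ref{thm:rates}}
For fixed $s$, up to factors depending on $s$, $\Phi$ has order $\gamma^{-p}$ for all $\gamma\in(0,1]$. Here $p=1$, $2/3$ or $1/2$ according as $s<1/2$, $s=1/2$ or $s>1/2$. When $s$ is tuned we put $p=1/3$: we always have $\Phi\gtrsim\gamma^{-1/3}$, and this order is reached at $\tau=\gamma^{-1/3}$. When $d\ge2$ we put $p=1$. In every case the claimed rate is $GR\,t^{-(2-p)/(3-p)}$.

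For the upper bounds on the line, take $\gamma=t^{-1/(3-p)}$ and $\alpha=R\gamma^2/G$ in Theorem~\ref{thm:upper}. Its terms have orders at most $GR/(\gamma t)$, $GR/(\gamma t)$ and $GR\gamma^{2-p}$, each of which equals the claimed rate. For $d\ge2$, take $\beta=0$ and $\alpha=R/(G\sqrt{t+1})$ in~(\ref{eqn:yll}).

For the lower bounds we need examples for the first two terms of~(\ref{eqn:yll}).

\begin{lemma}\label{lem:start}
Let $N=\min\{t,1/\gamma\}$. There are runs on convex $1$-Lipschitz functions on $\R$ with the following properties.
\begin{enumerate}
\item[(a)] For any $\rho>0$: $|x_0-x_*|=\rho$ and $f(\xh_t)-f_*\ge\frac\rho2\min\{1,\frac\rho{2t(N+\tau)}\}$.
\item[(b)] For any integer $m\ge1$ such that $m/N$ and $\sigma/N$ are small: $|x_0-x_*|\le m(m+\tau)$ and $f(\xh_t)-f_*\gtrsim m^2N/t$.
\end{enumerate}
\end{lemma}

Fix $\alpha,\beta,s$. In our units the allowed initial distance is $\rho=R/(\alpha G)$. Write the worst-case error as $\varepsilon\rho$, which is $\varepsilon GR$ in the original units. We may assume that $\varepsilon^2t$ is small, since otherwise $\varepsilon\gtrsim t^{-1/2}$ and all the lower bounds hold.

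Lemmas~\ref{lem:chatter} and~\ref{lem:start}(a) give $\sigma\lesssim\varepsilon\rho$ and $\rho\lesssim\varepsilon t(N+\tau)$. Therefore $\sigma\lesssim\varepsilon^2t(N+\tau)$. Since $\tau<\sigma$, we get
\begin{equation}\label{eqn:three}
\sigma\lesssim\varepsilon\rho,\qquad \sigma\lesssim\varepsilon^2tN,\qquad \rho\lesssim\varepsilon tN .
\end{equation}
In particular $N/\sigma$ and $\rho/\sigma$ are large. Apply Lemma~\ref{lem:start}(b) with $m=\lfloor\min\{N,\sqrt\rho,\rho/\sigma\}/C\rfloor$. The initial distance is at most $\rho$, so $m^2N\lesssim\varepsilon t\rho$.

The minimum defining $m$ cannot be $\rho/\sigma$. That would give $N\lesssim\varepsilon t\sigma^2/\rho\lesssim\varepsilon^2t\sigma$, whereas $N/\sigma$ is large. If the minimum is $\sqrt\rho$, then $N\lesssim\varepsilon t$. If it is $N$, then $N^3\lesssim\varepsilon^2t^2N$ by~(\ref{eqn:three}), and again $N\lesssim\varepsilon t$.

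It follows that $N=1/\gamma$ and that $\gamma t$ is large. Also $\rho\gtrsim\sigma/\varepsilon\gtrsim\sigma N/(\varepsilon^2t)$, so $\rho$ is a large multiple of $\sigma/\gamma$. The examples of Theorems~\ref{thm:line} and~\ref{thm:plane} are therefore admissible. Allowing constants to depend on $s$ when $d=1$ and $s$ is fixed, they give
\[
N^p\lesssim\varepsilon\rho\lesssim\varepsilon^2tN .
\]
Hence $1\lesssim\varepsilon^2tN^{1-p}\lesssim\varepsilon^{3-p}t^{2-p}$, which is the required bound. \qed

\section{Conclusion}
For exact subgradients, constant parameters and the averaged iterate, we have found the optimal worst-case rate of unified momentum in every dimension. The improvement suggested by \citet{yll} exists on the line, begins at their threshold, and ends at $t^{-5/8}$. From dimension two on, their rate $t^{-1/2}$ cannot be improved. Our results do not cover time-varying parameters or other output rules. It also remains to be seen whether Theorem~\ref{thm:upper} survives noise of variance $\delta^2$ at the cost of an added term $O(\alpha\delta^2/\gamma)$.

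\appendix
\section*{Proof of Lemma~\ref{lem:swing}}
\begin{proof}
Let $f'$ denote the left derivative. Put $\theta=\frac12(s+\frac1{1+\beta})$ and $\kappa=\theta(1+\beta)-1$, so that $\theta\le1+\kappa$ and $\kappa\ge\tau-1/2$. From~(\ref{eqn:wv}),
\begin{equation}\label{eqn:geom}
d_k:=\mu_{k+1}-\mu_k=\frac{v_{k+1}+\beta v_k}{1+\beta},\qquad x_k-\mu_k=2\theta\beta v_k,\qquad x_k-\mu_{k+1}=\kappa d_k+\theta g_k .
\end{equation}
Since $v_{k+1}^2-\beta^2v_k^2=-(1+\beta)g_kd_k$, we have
\[
\En_{k+1}-\En_k=e_k-\gamma v_k^2,\qquad e_k=\int_{\mu_k}^{\mu_{k+1}}(f'(\xi)-g_k)\,d\xi .
\]
After a reflection we may assume that $v_a\le0$, that $v_k\ge0$ for $a<k\le b$, and that $v_{b+1}\le0$ if $b$ is finite. At a turning time, $|\beta v_k|+|v_{k+1}|=|g_k|\le1$. Hence
\begin{equation}\label{eqn:turn}
|v_k|\le2,\qquad|d_k|\le1,\qquad|x_k-\mu_k|\le2\sigma\qquad\text{for }k\in\{a,b\}.
\end{equation}
Over the indices $a\le k<n$, define
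\[
\Gamma=\sum(e_k)_+,\qquad\Lambda=\sum(-e_k)_+,\qquad F=\gamma\sum v_k^2,\qquad U=\max|v_k| .
\]
Then $\En_n-\En_a=\Gamma-\Lambda-F$. Also let $\delta=(1/2-\tau)_+$.

\emph{Part (a).} For $a<k<n$ we have $0\le d_k\le U+1$ and $x_k\ge\mu_k$. The integrand of $e_k$ is therefore at most $f'(\mu_{k+1})-f'(\mu_k)$, and it is nonpositive for $\xi\le x_k$. By~(\ref{eqn:geom}), the part of $[\mu_k,\mu_{k+1}]$ beyond $x_k$ has length at most $\min\{d_k,(\theta-\kappa d_k)_+\}$. This is at most $\theta/(1+\kappa)\le1$ if $\kappa\ge0$, and at most $1+\delta(U+1)$ otherwise. The increments of $f'$ sum to at most $2$, and $e_a\le2$. Thus
\[
\Gamma\le5+2\delta U .
\]
Next, $F\ge\gamma U^3/8$. This is clear if $U\le8$. If $U>8$, at least $U/2$ indices have $|v_k|\ge U/2$, because $|v_k|$ starts at most $2$ and grows by at most $1$ per step. Maximizing over $U$ gives
\[
\Gamma-F/2\le5+2\delta U-\gamma U^3/16\lesssim1+\delta^{3/2}\gamma^{-1/2}\lesssim\Phi,
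\]
which proves (a).

\emph{Part (b).} Let $n=b$ and suppose the first alternative fails, so that $\Lambda+F/2<\Gamma$. The bounds above give
\begin{equation}\label{eqn:U}
U^2\lesssim\gamma^{-2/3}+\delta/\gamma,\qquad\Gamma\lesssim\Phi .
\end{equation}
Moreover $|\En_k-\En_a|\le2\Gamma$ throughout the swing. It therefore suffices to rule out $E:=\En_a\ge K\Phi$ for a large absolute constant $K$. Assume this inequality. Then $\En_k\ge0.9E$ on $[a,b]$.

Let $J=\{f\le E/2\}$. By~(\ref{eqn:turn}) and $\sigma\lesssim\Phi$, the intervals of radius $2\sigma$ about $\mu_a$ and $\mu_b$ miss $J$. The first contains $x_a$ and $\mu_{a+1}$, and the second contains $x_b$. Since $g_a\le0\le g_b$, the first lies to the left of $J$ and the second to its right. So $J=[\xi_-,\xi_+]$ has finite length $r$, and the steps $[\mu_k,\mu_{k+1}]$ with $a<k<b$ cover it.

If such a step meets $J$, then $0.9E\le\En_k\le E/2+(v_k+1)+v_k^2$. Consequently
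\begin{equation}\label{eqn:speed}
v_k\ge\sqrt E/2,\qquad v_k/2\le d_k\le2v_k .
\end{equation}
If $\tau\le1/2+\gamma^{1/3}$, then (\ref{eqn:U}) and~(\ref{eqn:speed}) give $E\le4U^2\lesssim\Phi$, a contradiction.

Now let $\tau>1/2+\gamma^{1/3}$. Then $\Gamma\le5$, so $\Lambda\le5$ and $F\le10$. Summing $\gamma v_k^2$ over the steps that meet $J$ gives
\begin{equation}\label{eqn:r}
\gamma r\sqrt E/4\le10 .
\end{equation}
The definition of $\Phi$ gives $\kappa^2E\ge K(\tau-1/2)^{3/2}(2\gamma)^{-1/2}\ge K/2$. Hence on these steps
\[
x_k-\mu_{k+1}\ge\kappa\sqrt E/4-(1+\kappa)\ge\kappa\sqrt E/8 .
\]
Put $h=\min\{r,\kappa\sqrt E/8\}$. Throughout each of these steps $g_k\ge f'(\xi+h)\ge f'(\xi)$. Therefore
\[
5\ge\Lambda\ge\int_J\big(f'(\xi+h)-f'(\xi)\big)d\xi=f(\xi_++h)-f(\xi_-+h)\ge\frac{hE}{2r}.
\]
Here we used $f(\xi_\pm)=E/2$, $\xi_-+h\in J$, and $f'\ge E/(2r)$ to the right of $J$. Since $E$ is large, $h\ne r$, and so $\kappa E^{3/2}\lesssim r$. With~(\ref{eqn:r}) this gives $E^2\lesssim1/(\kappa\gamma)\lesssim\Phi^2$, again a contradiction.
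\end{proof}

\section*{Proof of Lemma~\ref{lem:chatter}}
\begin{proof}
Let $q=\tau/\sigma$. Put $K=\tau$ if $\tau\le1$ and $K=-\sigma/2$ otherwise, so that $|K|\le\sigma/2$. Start at $x_0=0$ and prescribe $w_k=\mathbf 1[k\text{ odd}]+K(1-q^k)$ for $k\ge1$. Then (\ref{eqn:wv}) gives $g_0=-1-K/\sigma$ and, for $k\ge1$,
\[
x_k=\begin{cases}K+\sigma,&k\text{ odd},\\K-\tau,&k\text{ even},\end{cases}\qquad
g_k=(-1)^{k+1}(1+\beta)+\frac K\sigma(\beta-q)q^{k-1}.
\]
Thus $(-1)^{k+1}g_k\in[1/2,5/2]$ for all $k\ge0$, and $V_t\ge t$.

Let $f(x)=|x|/2$ on $[K-\tau,K+\sigma]$, extended with slopes $-5/2$ and $5/2$. The trajectory is a run on $f$. For $k=0$, note that either $K-\tau=0$ or $g_0=-1/2$. For $t\ge5$ we have $\xh_t\ge1/3$ if $\tau\le1$, and $\xh_t\le-\tau/6$ otherwise. Rescale by $5/2$.
\end{proof}

\section*{Proof of Lemma~\ref{lem:short}}
\begin{proof}
Fix a small constant $\eta>0$ and a large even constant $b_0$. We take $\gamma$ small in terms of both. The constants in $O(\cdot)$ below depend on neither. Let $\delta=|1-2\tau|$, and let $m$ be the largest even integer with $\gamma m^2\le\eta(\delta+\gamma^{1/3})$. Then $m$ is large. Treating $\delta\ge\gamma^{1/3}$ and $\delta<\gamma^{1/3}$ separately shows that
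\begin{equation}\label{eqn:fric}
\gamma m^3\le2\eta(1+\delta m).
\end{equation}
Let $b$ be the least even integer with $b\ge b_0$ and $b^2\ge2m(2\tau-1)$.

The function will have slopes $-2-4b$, $-2$, $1$, $1+4b$ and its minimum at $0$. The motion consists of excursions from $0$ to $0$, alternately to the right ($p=1$) and to the left ($p=2$). We first start it with a nonzero velocity and correct this afterwards.

\emph{One excursion.} Reflect the excursion so that it goes to the right, and count time from its start. Let $\bar p=3-p$, so that the subdifferential at $0$ is $[-\bar p,p]$. Suppose $x_0=0$ and $v_0=m-\bar p+\zeta$ with $\zeta\in[0,3/2]$. Put $n=(2m-4b)/p$ and $j=(m-b)/p$. For $\omega\in[0,3]$ use
\[
g_0=-\bar p+\omega,\qquad g_j=p+4b,\qquad g_k=p\quad\text{for the other }0<k<n .
\]
For $k\le n$ we have $(\beta-\tau\gamma)S_k=k+O(\gamma m^2)$ and $H_k=k+\tau+O(\gamma m^2)$. So (\ref{eqn:H}) and~(\ref{eqn:wv}) give
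\begin{align*}
x_n&=nv_0-(n+\tau)g_0-p(n-1)(n/2+\tau)-4b(n-j+\tau)+O(\gamma m^3)\\
&=n\zeta-(n+\tau)\omega+\lambda+O(\gamma m^3),\\
-v_n&=m-p+\omega-\zeta+O(\gamma m^2),
\end{align*}
where $\lambda=m(1-2\tau)+3\tau+4b^2/p-2b$. Since $b^2\le4b^2/p-2b\le4b^2$ and $\tau\le0.501$, the choice of $b$ gives
\[
2+\delta m/2\le\lambda\le1.1n .
\]
By~(\ref{eqn:fric}), $x_n$ is positive at $\omega=0$ and negative at $\omega=3$. Choose $\omega$ so that $x_n=0$. The next excursion then starts with speed $m-p+\zeta'$, where
\[
\zeta'=\frac{\lambda-\tau\zeta+O(\gamma m^3)}{n+\tau}\in[0,3/2].
\]
Starting with $p=1$ and $\zeta=0$, we can therefore continue forever.

\emph{The outer breakpoints.} In every excursion, $v_k=m-pk+O(1)$ for $k\le j$, and $v_k=m-pk-4b+O(1)$ for $k>j$. Hence $x_k$ rises until time $j$, by at least $b-O(1)$ per step. It then falls to $0$, by at least $3b-O(1)$ per step.

Under the constraint $x_n=0$, the peak $x_j$ is an affine function of $\zeta$. By~(\ref{eqn:H}), its slope is
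\[
(\beta-\tau\gamma)\Big(S_j-\frac{H_jS_n}{H_n}\Big)=(\beta-\tau\gamma)\,\tau\,\frac{S_j\beta^{n-1}-S_n\beta^{j-1}}{H_n},
\]
which has absolute value at most $\tau$. So the peaks on a given side differ by at most $3\tau/2$.

On each side, place the outer breakpoint at the point $w_j=x_j-\tau v_j$ of the first excursion on that side. Here $v_j=b+O(1)$, $b\ge b_0$ and $\tau\le0.501$. Thus all peaks lie at or beyond the breakpoint, and all other iterates lie between it and $0$. Every $g_k$ is therefore a subgradient.

\emph{Starting at rest.} Take $w_j$ and $v_{j+1}$ from the first right excursion. Start at rest at the breakpoint $w_j$, and use the subgradient $-v_{j+1}=3b+O(1)\in[1,1+4b]$. After one step the state is $(w_{j+1},v_{j+1})$, and the run continues as above.

\emph{The error.} In each reflected excursion $x_k=mk-pk^2/2+O(bm)$. A right and a left excursion together last $3m-6b$ steps, and their positions sum to $\frac23m^3-\frac16m^3+O(bm^2)$. Hence $f(\xh_t)-f_*\ge\xh_t\ge m^2/7$ for $t\ge Cm$. The initial distance is $O(m^2)=O(1/\gamma)$.

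After rescaling, the error is $\gtrsim m^2/b^2$. If $\tau\le1/2$, then $b=b_0$ and $m^2\asymp\Phi$. If $\tau>1/2$, then $b^2\lesssim1+\delta m\lesssim m(\delta+\gamma^{1/3})$, and so $m^2/b^2\gtrsim[\gamma(\delta+\gamma^{1/3})]^{-1/2}\asymp\Phi$.
\end{proof}

\section*{Proof of Lemma~\ref{lem:long}}
\begin{proof}
Let $m=\lfloor\sqrt{\sigma/\gamma}\rfloor$. We solve~(\ref{eqn:wv}) forward and backward in time from a state with $v_0=0$, and then join the two ends.

Forward, take $g_k=1$ for $0\le k<m$, and choose $x_0$ so that $x_m=0$. Take $g_m=u\in[-2,1]$, and $g_k=-2$ for $k>m$.

Backward, the recursion is $w_k=w_{k+1}-v_{k+1}$ and $v_k=(v_{k+1}+g_k)/\beta$. Take $g_k=1$ for $k=-1,-2,\ldots$ as long as this gives $x_k>0$. At the first index $k_0$ where it does not, and at all earlier indices, take $g_k=-2$. This choice lowers $v_{k_0}$, so $x_{k_0}\le0$ still holds.

Define
\[
W(\xi)=\begin{cases}(m^2-\xi^2)/2,&|\xi|\le m,\\(|\xi|-3m/2)^2-m^2/4,&|\xi|\ge m.\end{cases}
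\]
Over $2m$ steps, the term $\gamma v_k$ changes the velocity by $O(\gamma m^2)=O(\sigma)$. Also $x_k-w_k=O(\sigma m)$. It follows that $x_0=m^2/2+O(\sigma m)$ and $k_0=-m+O(\sigma)$. For $|k|\le2m$, it follows in turn that
\[
w_k,\ x_k=W(k)+O(\sigma m),\qquad v_k,\ x_{k+1}-x_k=W'(k)+O(\sigma).
\]

Let $B=K\sqrt{\sigma m}$ for a large constant $K$. Take $\gamma\sigma$ so small that $\sigma/B$ and $B/m$ are small. For $P=\lfloor3m/2-B\rfloor$ we have $w_P=-m^2/4+B^2+O(\sigma m)$. As $u$ varies, $w_P$ sweeps an interval of length $3S_{P-m}\ge m$. As $j$ runs over the integers from $3m/2-2B$ to $3m/2-B/2$, the points $w_{-j}$ pass from above this interval to below it, in steps of size $O(B)<m$. Hence $w_P=w_{-j}$ for some $u$ and $j$.

Redefine $g_P=\beta v_P-v_{-j+1}$, which lies in $[-7B,-2]$. The state at time $P+1$ now equals the state at time $-j+1$. We obtain a trajectory of period $P+j$ that starts at rest.

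The points with $g_k=1$ are nonnegative. The points $x_m,\ldots,x_P$ decrease from $0$. For $-j<k\le k_0$ the points $x_k$ increase and $v_k>0$, so
\[
0\ge x_k\ge w_k\ge w_{-j}=w_P\ge x_P .
\]
The trajectory is thus a run on the function with slopes $g_P,-2,1$ and breakpoints $x_P,0$.

The mean position over a period is $\frac1{3m}\int_{-3m/2}^{3m/2}W+O(Bm)=m^2/6+O(Bm)$. The error is therefore at least $m^2/7$ for $t\ge Cm$. After rescaling it is $\gtrsim m^2/B^2\asymp(\gamma\sigma)^{-1/2}$. Finally, $m\le1/\gamma$ and the initial distance is at most $m^2\le\sigma/\gamma$.
\end{proof}

\section*{Proof of Lemma~\ref{lem:slow}}
\begin{proof}
Let $\phi$ be the even $24$-periodic function that equals $1$ on $[0,5]$, $(7-\xi)/2$ on $[5,11]$, and $-2$ on $[11,12]$. It has mean zero. Define $W$ by $W''=-\phi$ and $W(0)=W'(0)=0$. Then $W$ is even and $24$-periodic. Explicitly, $W(\xi)=-\xi^2/2$ on $[0,5]$, and
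\[
W(5+u)=-\tfrac{25}2-5u-\tfrac{u^2}2+\tfrac{u^3}{12}\quad(0\le u\le6),\qquad W(11+u)=-\tfrac{85}2-2u+u^2\quad(0\le u\le1).
\]
So $W$ decreases on $[0,12]$, and $W'\le-1$ on $[1,11.5]$. Its mean is $\overline W=-119/6$, and $\overline W-W(6.5)>1$.

\emph{The trajectory.} For real $\xi$ put $V(\xi)=-\sum_{i\ge1}\beta^{i-1}\phi((\xi-i)/m)$. This function is continuous and $24m$-periodic, and
\[
V(\xi+1)=\beta V(\xi)-\phi(\xi/m).
\]
The sum $\sum_{k=1}^{24m}\phi((\xi+k)/m)$ is $1$-periodic in $\xi$, is affine on $[0,1]$, and has mean zero. So it vanishes, and therefore $\sum_{k=1}^{24m}V(\xi+k)=0$. It follows that $\max|V|\le24m(\gamma\max|V|+2)$. As $\gamma m$ is small, $V=O(m)$.

The periodic sequence $V(\xi+k)-mW'((\xi+k)/m)$ has increments $O(\gamma m+1/m)$ and mean $O(1)$. Hence $V(\xi)=mW'(\xi/m)+O(\sigma)$. Since $mW'(\xi/m)=-\xi$ for $|\xi|\le5m$, the function $V$ has a zero $\xi_0=O(\sigma)$.

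Take $g_k=\phi((k+\xi_0)/m)$ and $y_0=0$. The velocity is then $v_k=V(k+\xi_0)$. It starts at zero and sums to zero over a period, so the trajectory is periodic. It satisfies
\[
y_k=m^2W(k/m)+O(\sigma m),\qquad y_{k+1}-y_k=mW'(k/m)+O(\sigma).
\]
Claim (c) holds by definition. Claim (d) follows from $g_j=1/4+O(\sigma/m)$, from $W(17.5)=W(6.5)$, and from $\widehat y_t=m^2\overline W+O(\sigma m+m^3/t)$.

\emph{The two functions.} For $4m\le k\le11.5m+1$, the position $y_k$ falls by at least $m/2$ per step. Meanwhile $g_k$ falls from $1$ to $-2$, by at most $1/(2m)$ per step. The polygonal line through the points $(g_k,y_k)$ thus has slope at least $m^2$, with vertical parts at $g=-2$ and $g=1$. Let $\Psi_D$ be an antiderivative of this line on $[-2,1]$. Define $\Psi_A$ in the same way from the indices $12.5m\le k\le20m$.

Both functions are $m^2$-strongly convex. On $(-2,1)$ both derivatives equal $m^2W(7-2g)+O(\sigma m)$, which proves (b).

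Claim (a) holds by construction at the indices just used. For $11.5m\le k\le12.5m$ we have $g_k=-2$ and $y_k\le m^2W(11.5)+O(\sigma m)$. This is below the endpoint slope $m^2W(11)+O(\sigma m)$ of $\Psi_A$. For $20m\le k\le28m$ we have $g_k=1$ and $y_k\ge m^2W(4)-O(\sigma m)$. This is above the other endpoint slope $m^2W(5)+O(\sigma m)$. So (a) holds at these indices too.
\end{proof}

\section*{Proof of Lemma~\ref{lem:fast}}
\begin{proof}
Prescribe $w_{2n-1}=\ell_n$ and $w_{2n}=-\ell_n$. This starts at rest, because $\ell_0=0$. With $P=(1+2\tau,\,2+2\beta)$, equation~(\ref{eqn:wv}) gives
\[
(z_{2n-1},h_{2n-1})=\ell_n(1+\tau,2+\beta)+\ell_{n-1}(\tau,\beta),\qquad
(z_{2n},h_{2n})=-\ell_nP+(0,\ell_n-\ell_{n+1}).
\]
The stated bounds and the last claim follow.

At odd times the possible points are $iP$, $iP+(\tau,\beta)$, $iP+(1+\tau,2+\beta)$ and $(i+1)P$, for $i=0,1$. Their successive differences are $(\tau,\beta)$, $(1,2)$ and $(\tau,\beta)$. The color changes from $i$ to $i+1$ across the second of these edges if $\tau<1$, and across the first if $\tau\ge1$.

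At even times, the points of color $i$ lie on the vertical segment $-iP+\{0\}\times[-1,1]$. For $i=0$ only its lower half is used. The edge from the top of segment $i+1$ to the bottom of segment $i$ is $(1+2\tau,2\beta)$.

All these points therefore lie on one nondecreasing polygonal line. Since $\beta\ge1/2$, every edge $(\Delta z,\Delta h)$ across which the color changes has $\Delta z\,\Delta h/2\ge\sigma/8$. Let $Z$ be an antiderivative of this line, and put $Z_k(z)=Z(z_k)+h_k(z-z_k)$. Then
\[
Z_j(z_j)-Z_i(z_j)=\int_{z_i}^{z_j}(Z'(z)-h_i)\,dz .
\]
This integral is nonnegative, and it is at least $\Delta z\,\Delta h/2$ for every edge between the two points.
\end{proof}

\section*{Proof of Lemma~\ref{lem:start}}
\begin{proof}
We use $\frac12\min\{n,1/\gamma\}\le S_n\le\min\{n,1/\gamma\}$.

(a) Let $f(x)=a|x|$ with $a=\min\{1,\rho/(2t(N+\tau))\}$, and let $x_0=\rho$. Since $H_n\le N+\tau$ for $n\le t$, equation~(\ref{eqn:H}) gives $x_k\ge\rho/2$ for all $k\le t$.

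(b) Let $f(x)=\max\{-x,ax\}$ with $a=m/(8t)$. Take $g_k=-1$ for $k<m$ and $g_k=a$ for $m\le k\le t$. Start at $x_0=-\sum_{n=1}^{m-1}H_n$, so that $|x_0|\le m(m+\tau)$. The iterates increase to $x_{m-1}=0$, and $x_m>0$.

As $\gamma m$ and $\gamma\sigma$ are small, $H_{n+j}-H_n=\beta^{n-1}(\beta-\tau\gamma)S_j\ge S_j/2$ for $n\le m$. So for $0\le j\le t-m$,
\[
x_{m+j}=x_m+\sum_{n=1}^m(H_{n+j}-H_n)-a\sum_{n=1}^jH_n\ge\frac{mS_j}2-a(j+\tau)S_j\ge\frac{mS_j}4 .
\]
Hence every $g_k$ with $k\le t$ is a subgradient. The positive iterates sum to $\gtrsim mtN$. The negative ones sum to at most $m^2(m+\tau)$ in absolute value, which is a small multiple of $mtN$. Therefore $\xh_t\gtrsim mN$ and $f(\xh_t)-f_*\gtrsim m^2N/t$.
\end{proof}

\end{document}
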